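\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Vlog}{V_{\rm log}}
\newcommand{\Vlin}{V_{\rm lin}}

\title{A sharp efficiency bound for logistic generalized regression estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite population proportion can be estimated with the assistance of a linear or a logistic working model. The largest first-order loss of efficiency from choosing the logistic model is determined, over all populations and any number of auxiliary variables. Under simple random sampling, the logistic estimator has less than four times the asymptotic variance of the linear estimator, and four is best possible. The exact worst-case ratio is found at every level of the linear residual variance. For a general design, the sharp constant is $(1+\kappa)^2/\kappa$, where $\kappa$ is a ratio of extreme design effects. Measured against the penalized linear criterion, the bound persists under a lasso penalty of any size but fails under a ridge penalty by exactly a logarithmic factor. The results are illustrated with published United States Forest Service estimates.
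\end{abstract}

\section{Introduction}\label{intro}

Many attributes reported by the Forest Inventory and Analysis Program (FIA) of the United States Forest Service are proportions, such as the share of a county that is forested \citep{bec05}. Remotely sensed data can be brought into these estimates through the generalized regression estimator (GREG), which uses a linear working model \citep{sar92}, or through the logistic version (LGREG) of \citet{leh98}. Both can be penalized. \citet{mcc17} studied the linear lasso estimator (LASSO), and \citet{whi26} introduced the logistic lasso and ridge estimators (LLASSO and LRIDGE).

\citet{whi26} argue for the logistic model, and the LGREG has a smaller mean squared error than the GREG in all seven of their tabulated simulations. Each of those populations, however, is generated from a logistic model. A model-assisted estimator is meant to be usable when its model is wrong. We therefore ask how much an agency can \emph{lose} by changing from the linear to the logistic working model. It is not clear in advance that the loss is bounded, since the design variance depends on squared residuals and the logistic fit does not minimize them.

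Earlier comparisons rely on a model or alter the estimator. \citet{fir98} showed that suitably fitted canonical-link models give design-consistent estimators. \citet{wu03} proved that the model-calibration estimator of \citet{wu01} is optimal among calibration estimators under the assumed model. For randomized experiments, \citet{coh24} showed that nonlinear adjustment can do harm and removed the harm with a second, linear, regression. In learning theory, \citet{gol23} and \citet{ji22} bound the squared error and the classification error of misspecified logistic regression under conditions on the covariate distribution. Closest in method is \citet{cas25}, who show that a predictor whose residuals are uncorrelated with a class of functions is informative when some member of the class is highly accurate. Our first step rests on the same observation. We know of no earlier bound on the variance ratio of the logistic and linear estimators that holds for all populations.

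We find the exact worst case. The ratio is always below four, and it approaches four only when the linear model fits almost perfectly. When the mean squared linear residual is about $0.09$, as in the larger county studied by \citet{whi26}, the ratio is at most $1.22$.

Section~\ref{sec:ests} defines the estimators and Section~\ref{sec:results} states the bounds. Section~\ref{sec:worst} constructs the populations that attain the main bound, and Section~\ref{sec:app} returns to the FIA example. The inequalities are proved in Appendix~\ref{appA}. The remaining examples are in Appendix~\ref{appB}.

\section{Logistic and linear generalized regression estimators}\label{sec:ests}

Let $U=\{1,\ldots,N\}$ and write $\av{u}=N^{-1}\sum_{i\in U}u_i$. The study variable $y_i\in\{0,1\}$ is not constant, and the target is $P_y=\av{y}$. The known auxiliary vectors $\bm x_i=(1,x_{1i},\ldots,x_{di})^T$ span $\mathbb R^{d+1}$. A sample $s$ is drawn with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$. Given fitted values $f_i$ with residuals $u_i=y_i-f_i$, the difference estimator $\av{f}+N^{-1}\sum_{i\in s}u_i/\pi_i$ has design variance
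\begin{equation}\label{D}
D(u)=\frac1{N^2}\sum_{i\in U}\sum_{j\in U}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_i\pi_j}\,u_iu_j .
\end{equation}

\subsection{The two working models}

Let $\mu(t)=e^t/(1+e^t)$. For $\lambda\ge0$, and for $\gamma=1$ (lasso) or $\gamma=2$ (ridge), the finite population coefficients are
\begin{align}
\bm\beta_N&=\arg\min_{\bm\beta}\Big[\big\langle\log(1+e^{\bm x^T\bm\beta})-y\,\bm x^T\bm\beta\big\rangle+\lambda\sum_{j=1}^d|\beta_j|^\gamma\Big],\label{logfit}\\
\bm b_N&=\arg\min_{\bm b}\Big[\tfrac12\big\langle(y-\bm x^T\bm b)^2\big\rangle+\lambda\sum_{j=1}^d|b_j|^\gamma\Big].\label{linfit}
\end{align}
The intercepts are not penalized, and our $\lambda$ is that of \citet{whi26} divided by $N$. When $\lambda=0$ we assume that the minimum in (\ref{logfit}) is attained. Define
\[
r_i=y_i-\mu(\bm x_i^T\bm\beta_N),\qquad e_i=y_i-\bm x_i^T\bm b_N,\qquad \Vlog=\av{r^2},\qquad \Vlin=\av{e^2},
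\]
and let
\[
J=\Vlin+2\lambda\sum_{j=1}^d|b_{Nj}|^\gamma
\]
be twice the minimum in (\ref{linfit}). The constant fit $1/2$ shows that $J\le1/4$. When $\lambda=0$, $J=\Vlin$.

\subsection{Relative efficiency}

The survey estimators are obtained by replacing the averages in (\ref{logfit}) and (\ref{linfit}) with Horvitz--Thompson estimators and inserting the resulting fits into the difference estimator. Theorem~3.1 of \citet{whi26} states that, under their conditions (A1)--(A6), the errors of the LGREG, LLASSO and LRIDGE divided by $D(r)^{1/2}$ are asymptotically standard normal, with $r$ computed at $\lambda=0$. Those conditions keep $d$ fixed and require $\lambda=o(N^{-1/2})$ on our scale. The corresponding variance for the GREG and LASSO is $D(e)$ \citep{sar92,mcc17}. Thus $D(r)/D(e)$ is the asymptotic variance ratio of the two families. We use these limit theorems only to interpret our results, which are exact inequalities.

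Both sets of residuals average to zero. Under simple random sampling of $n<N$ units without replacement, $D(u)=(N-n)\av{u^2}/\{n(N-1)\}$ whenever $\av u=0$. The variance ratio is then $\Vlog/\Vlin$.

\section{Worst-case efficiency of the logistic estimators}\label{sec:results}

Three remarks describe the scope of the results.

\textit{Remark 1.} Neither working model is assumed to hold. There are no conditions on $d$ or on the moments or collinearity of the auxiliary variables, beyond full rank.

\textit{Remark 2.} No bound holds in the other direction. Let a single auxiliary variable take the values $\pm1,\pm2$ equally often, and let $y$ indicate its sign except on a vanishing fraction of units. The minimized logistic loss, and hence $\Vlog$, tends to zero, while $\Vlin$ does not.

\textit{Remark 3.} The unequal-probability bound in Theorem~\ref{thm:design}, and with it the constant four, uses only that the fitted values lie in $(0,1)$ and that the residuals are orthogonal to the auxiliary variables. It therefore also covers each category of a multinomial logistic fit. The finer bound in Theorem~\ref{thm:main} uses the form of the link.

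The worst-case ratio is given by a parametric curve. For $\theta>0$ put
\begin{equation}\label{gAB}
g=\frac{\sinh\theta\cosh\theta-\theta}{\theta\cosh\theta-\sinh\theta},\qquad A=\theta+\log g,\qquad B=\theta-\log g .
\end{equation}
The function $B$ has a single zero $\theta_0\approx0.75$. For $\theta>\theta_0$ we have $A>B>0$, and we set
\begin{equation}\label{qm}
q=\frac{B\mu(-A)+A\mu(B)}{A+B},\qquad m=\frac{A+B}{B/\mu(-A)+A/\mu(B)},\qquad
v_\theta=\frac{m}{4q},\qquad P_\theta=\frac{m}{2\mu(B)} .
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] The relations $R(v_\theta)=4q^2$ and $R(1/4)=1$ define a strictly decreasing function $R$ on $(0,1/4]$. As $v\to0$,
\[
R(v)=4-\{8+o(1)\}\frac{\log\log(1/v)}{\log(1/v)} .
\]
\item[(b)] For every population, for $\gamma=1$ and every $\lambda\ge0$,
\[
\Vlog\le R(J)\,J<4J .
\]
In particular, $\Vlog\le R(\Vlin)\Vlin$ when $\lambda=0$.
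\item[(c)] Let $\lambda=0$, $\theta>\theta_0$ and $P\in[P_\theta,1-P_\theta]$. There are populations with $d\le2$ along which $P_y\to P$, $\Vlin\to v_\theta$ and $\Vlog/\Vlin\to R(v_\theta)$. For $P=1/2$, one auxiliary variable suffices.
\end{enumerate}
\end{theorem}

For a general design, let $E$ be the space of vectors $u\in\mathbb R^N$ with $\av{u\bm x}=\bm0$. Suppose that $D(u)>0$ for all nonzero $u\in E$, and that the largest value of $D(u)/\av{u^2}$ on $E$ is at most $\kappa$ times the smallest. Thus $\kappa$ bounds the spread of the design effects of possible residuals. Simple random sampling has $\kappa=1$. For Poisson sampling one can take the ratio of the extreme values of $(1-\pi_i)/\pi_i$.

\begin{theorem}\label{thm:design}
For $\lambda=0$, every population and every such design,
\[
D(r)<\frac{(1+\kappa)^2}{\kappa}\,D(e).
\]
For each $\kappa\ge1$ the constant is best possible, even for Poisson sampling with $d=2$.
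\end{theorem}

When the penalty is not negligible, Theorem~\ref{thm:main}(b) raises two questions: whether it holds for the ridge penalty, and whether $J$ can be replaced by $\Vlin$. Both answers are negative, and the next result gives the correct growth rates with their constants.

\begin{theorem}\label{thm:pen}
\begin{enumerate}
\item[(a)] For $\gamma=2$ and every $\lambda\ge0$, $\Vlog\le J\{1+\log(1/J)\}$. There are populations and penalties along which $J\to0$ and $\Vlog/\{J\log(1/J)\}\to1$.
\item[(b)] For $\gamma=1$ and every $\lambda\ge0$, $\Vlog\le \Vlin^{1/2}+2\Vlin^{3/4}$. There are populations and penalties along which $\Vlin\to0$ and $\Vlog/\Vlin^{1/2}\to1$.
\end{enumerate}
In both examples $d=2$.
\end{theorem}

Finally, we ask whether a different fit would avoid the factor four. Write $V_0$ for the value of $\Vlin$ at $\lambda=0$.

\begin{theorem}\label{thm:other}
\begin{enumerate}
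\item[(a)] There are populations with $d=1$ along which $\inf_{\lambda,\gamma}\Vlog/V_0\to4$.
\item[(b)] Every population satisfies $\inf_{\bm\beta}\av{\{y-\mu(\bm x^T\bm\beta)\}^2}\le2V_0$, and the constant $2$ is best possible.
\item[(c)] For the probit maximum likelihood fit, the ratio of the mean squared residual to $V_0$ is unbounded over populations with $d\le2$.
\end{enumerate}
\end{theorem}

So even an ideal choice of penalty leaves the worst case at four, while an ideal choice of all the coefficients lowers it to two.

Theorem~\ref{thm:main} can also be applied with the sample in place of $U$. Under simple random sampling, the standard variance estimator is $(1-n/N)/(n-1)$ times the mean squared sample residual. This gives a statement with no asymptotics.

\begin{corollary}\label{cor}
Take any simple random sample on which the auxiliary vectors have full rank and the unpenalized logistic fit exists. If $\hat v$ is the mean squared sample residual of the linear fit, then
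\[
\widehat{\rm Var}(\hat P_y^{LGREG})\le R(\hat v)\,\widehat{\rm Var}(\hat P_y^{GREG}).
\]
In particular, the reported standard error of the LGREG is less than twice that of the GREG.
\end{corollary}

\section{Worst-case populations}\label{sec:worst}

\subsection{Set-up}\label{setup}

We describe a population by finitely many types of unit and their proportions, and we allow the proportions to be real numbers. The proofs of the bounds on $\Vlog$ use only averages, so they apply to such populations. Conversely, the fitting criteria are strictly convex in the coefficients and continuous in the proportions. A minimizer therefore persists, and moves continuously, when the proportions are perturbed. Rational approximation then gives finite populations with the same limiting values of $P_y$, $\Vlog$, $\Vlin$ and $J$.

\subsection{Populations that attain the bound}\label{extremal}

Fix $\theta>\theta_0$. There are four types, indexed by $y\in\{0,1\}$ and $t\in\{A,-B\}$. Choose $w_{y,t}\ge0$ with
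\[
w_{0,A}+w_{0,-B}=w_{1,A}+w_{1,-B}=\frac12,\qquad w_{0,A}+w_{1,A}=\frac{B}{A+B},
\]
and give type $(y,t)$ the proportion $m\,w_{y,t}/\mu(-t)$. These proportions sum to one by (\ref{qm}). As $w_{1,A}$ runs from $0$ to $B/(A+B)$, $P_y$ runs from $P_\theta$ to $1-P_\theta$. Define
\[
x_1=(2y-1)t,\qquad r=y-\mu(x_1)=(2y-1)\mu(-t),\qquad x_2=y-\frac r{2q}.
\]
Direct summation gives
\[
\av r=\av{rx_1}=0,\qquad \av{|r|}=2\av{ry}=m,\qquad \av{r^2}=mq,
\]
and hence $\av{rx_2}=0$. The score equations hold, so $r$ is the logistic residual. Also $y-x_2=r/(2q)$ is orthogonal to $1$, $x_1$ and $x_2$, so it is the linear residual. Therefore
\begin{equation}\label{attain}
\Vlog=mq,\qquad \Vlin=v_\theta,\qquad \Vlog/\Vlin=4q^2 .
\end{equation}
We omit $x_2$ if it is an affine function of $x_1$. This happens when $w_{0,t}=w_{1,t}$. In that case $x_1$ and $x_2-1/2$ both lie in the two-dimensional space of variables $(2y-1)h(t)$, and both are orthogonal to its element $r$. This proves Theorem~\ref{thm:main}(c). Since $r$ and $e$ are proportional, $D(r)=4q^2D(e)$ under every design.

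\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\hline
$\theta$ & 1 & 1.5 & 1.85 & 2 & 3 & 5\\
\hline
Linear residual variance $v_\theta$ & 0.2089 & 0.1294 & 0.0856 & 0.0707 & 0.0167 & 0.0006\\
Worst-case ratio $R(v_\theta)$ & 1.04 & 1.14 & 1.22 & 1.26 & 1.52 & 1.98\\
$P_\theta$ & 0.386 & 0.215 & 0.136 & 0.111 & 0.026 & 0.001\\
\hline
\end{tabular}
\caption{Largest ratio of the logistic to the linear asymptotic variance under simple random sampling. The bound holds for all $P_y$ and is sharp for $P_\theta\le P_y\le1-P_\theta$.}\label{tab}
\end{table}

Table~\ref{tab} evaluates the bound. For $\theta=2$ and $P_y=1/2$, about $83\%$ of the units in the worst population have $x_1=\pm3.09$, with $y=1$ on the positive side. The other $17\%$ have $x_1=\pm0.91$, with $y=1$ on the negative side. The linear fit stays nearer to $1/2$ on this minority, while the steeper logistic fit moves further in the wrong direction.

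\section{Application to the Forest Inventory and Analysis Program}\label{sec:app}

\citet{whi26} estimate the forested proportion of Whatcom County, Washington, from $212$ plots and fifteen auxiliary variables, treating the plots as a simple random sample. Their closed-form standard error for the GREG is $0.021$. Allowing for rounding, this implies $\hat v\ge211(0.0205)^2>0.088$. By Corollary~\ref{cor} and Table~\ref{tab}, the estimated variance of the LGREG could not have been more than $22\%$ larger, whatever the configuration of the plots. The standard error they report for the LGREG is $0.020$.

The population value of $\Vlin$ is unknown. If it is at least $0.071$, then the logistic estimators have at most $1.26$ times the asymptotic variance of the linear ones. The estimated proportion, about $0.66$, lies well inside the range in which this bound is sharp.

Their other county, San Juan, has only $30$ plots. There the closed-form and bootstrap standard errors disagree badly, which suggests that the cost of estimating the coefficients dominates. Our bounds do not measure that cost.

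\section{Conclusion}

Replacing a linear working model by a logistic one can reduce the asymptotic variance by an arbitrary factor. Under simple random sampling, it can increase that variance by at most the factor $R(\Vlin)<4$, which is close to one unless the linear model already fits very well. This supports the use of logistic estimators for proportions without any appeal to the truth of the logistic model. The guarantee weakens as design effects become unequal, and the probit model has no such guarantee.

Two questions remain open. We have not determined the best bound when $P_y$ is prescribed and lies outside $[P_\theta,1-P_\theta]$. Nor have we compared finite-sample mean squared errors when $d$ is comparable to $n$.

\begin{thebibliography}{99}\small

\bibitem[Bechtold and Patterson(2005)]{bec05} Bechtold, W.~A. and Patterson, P.~L., eds. (2005). \emph{The Enhanced Forest Inventory and Analysis Program: National Sampling Design and Estimation Procedures}. General Technical Report SRS-80, USDA Forest Service.

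\bibitem[Casacuberta et~al.(2025)]{cas25} Casacuberta, S., Gopalan, P., Kanade, V. and Reingold, O. (2025). How global calibration strengthens multiaccuracy. arXiv preprint.

\bibitem[Cohen and Fogarty(2024)]{coh24} Cohen, P.~L. and Fogarty, C.~B. (2024). No-harm calibration for generalized Oaxaca--Blinder estimators. \emph{Biometrika} 111, 331--338.

\bibitem[Firth and Bennett(1998)]{fir98} Firth, D. and Bennett, K.~E. (1998). Robust models in probability sampling. \emph{Journal of the Royal Statistical Society B} 60, 3--21.

\bibitem[Gollakota et~al.(2023)]{gol23} Gollakota, A., Gopalan, P., Klivans, A.~R. and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. \emph{Advances in Neural Information Processing Systems} 36.

\bibitem[Horn and Johnson(2013)]{hor13} Horn, R.~A. and Johnson, C.~R. (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.

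\bibitem[Ji et~al.(2022)]{ji22} Ji, Z., Ahn, K., Awasthi, P., Kale, S. and Karp, S. (2022). Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419.

\bibitem[Kalai et~al.(2008)]{kal08} Kalai, A.~T., Klivans, A.~R., Mansour, Y. and Servedio, R.~A. (2008). Agnostically learning halfspaces. \emph{SIAM Journal on Computing} 37, 1777--1805.

\bibitem[Karlin and Studden(1966)]{kar66} Karlin, S. and Studden, W.~J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

\bibitem[Lehtonen and Veijanen(1998)]{leh98} Lehtonen, R. and Veijanen, A. (1998). Logistic generalized regression estimators. \emph{Survey Methodology} 24, 51--55.

\bibitem[McConville et~al.(2017)]{mcc17} McConville, K.~S., Breidt, F.~J., Lee, T.~C.~M. and Moisen, G.~G. (2017). Model-assisted survey regression estimation with the lasso. \emph{Journal of Survey Statistics and Methodology} 5, 131--158.

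\bibitem[S\"arndal et~al.(1992)]{sar92} S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.

\bibitem[Watson(1955)]{wat55} Watson, G.~S. (1955). Serial correlation in regression analysis I. \emph{Biometrika} 42, 327--341.

\bibitem[White et~al.(2026)]{whi26} White, G.~W., McConville, K.~S. and Schumacher, C.~S. (2026). A penalized logistic generalized regression estimator. arXiv:2608.28852.

\bibitem[Wu(2003)]{wu03} Wu, C. (2003). Optimal calibration estimators in survey sampling. \emph{Biometrika} 90, 937--951.

\bibitem[Wu and Sitter(2001)]{wu01} Wu, C. and Sitter, R.~R. (2001). A model-calibration approach to using complete auxiliary information from survey data. \emph{Journal of the American Statistical Association} 96, 185--193.

\end{thebibliography}

\appendix
\section{Appendix}\label{appA}

This appendix proves the upper bounds. We drop the subscript $N$, and norms of coefficient vectors exclude the intercept. Put
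\[
t_i=(2y_i-1)\bm x_i^T\bm\beta,\qquad a_i=|r_i|=\mu(-t_i)\in(0,1).
\]
Then $0<\Vlog=\av{a^2}<\av a$ and $\av{at}=\av{r\,\bm x^T\bm\beta}$. The optimality conditions for (\ref{logfit}) are $\av r=0$ and, for $j\ge1$,
\begin{equation}\label{kkt}
|\av{rx_j}|\le\lambda,\quad \av{rx_j}\beta_j=\lambda|\beta_j|\quad(\gamma=1);\qquad\quad \av{rx_j}=2\lambda\beta_j\quad(\gamma=2).
\end{equation}
The same conditions hold for $e$ and $\bm b$. Since $a=(2y-1)r$ and $\av r=0$,
\begin{equation}\label{basic}
\av a=2\av{ry}=2\av{re}+2\av{r\,\bm x^T\bm b}.
\end{equation}
If $J$ were zero, both terms on the right would vanish. Hence $J>0$.

We first check the claims made after (\ref{gAB}). The numerator and denominator of $g$ are
\[
\sum_{k\ge1}\frac{4^k\,\theta^{2k+1}}{(2k+1)!}\qquad\text{and}\qquad\sum_{k\ge1}\frac{2k\,\theta^{2k+1}}{(2k+1)!},
\]
so $g>2$ and $A>B$. The sign of $B$ is that of
\[
e^\theta(\theta\cosh\theta-\sinh\theta)-(\sinh\theta\cosh\theta-\theta)=\frac14\sum_{k\ge3}\{k-3+(-1)^k\}\frac{(2\theta)^k}{k!}.
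\]
The first coefficient is negative and all the others are positive. So $B$ changes sign exactly once, from negative to positive.

The following lemma follows the tangent-majorant method for moment problems \citep{kar66}. The formula for $g$ is the condition for two points of tangency.

\begin{lemma}\label{lem}
For each $\theta>\theta_0$ there are $c_0,c_1,c_2>0$, with $1-2c_1\le4c_0$, such that for all real $t$ and $a=\mu(-t)$,
\begin{equation}\label{major}
a^2\le c_0+c_1a-c_2at .
\end{equation}
Equality holds at $t=A$ and at $t=-B$.
\end{lemma}

\begin{proof}
Let $u_1=e^A=ge^\theta$, $u_2=e^{-B}=ge^{-\theta}$ and $\Pi=(1+u_1)(1+u_2)$. Set
\[
c_0=\frac{u_1u_2-1}{\Pi^2},\qquad c_2=\frac{u_1u_2(2+u_1+u_2)}{\Pi^2}.
\]
Since $u_1u_2=g^2>1$ and $(1+u)^2\ge4u$, we have $0<c_0<1/16$. With $u=e^t$, dividing (\ref{major}) by $a=1/(1+u)$ turns it into
\[
h(u):=c_0(1+u)+c_1-c_2\log u-\frac1{1+u}\ge0 .
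\]
Choose $c_1$ so that $h(u_2)=0$. We have
\[
\Pi^2h'(u_1)=u_1u_2-1-u_2(2+u_1+u_2)+(1+u_2)^2=0,
\]
and $h'(u_2)=0$ by symmetry. Moreover, by the definition of $g$,
\begin{align*}
\Pi^2\{h(u_1)-h(u_2)\}&=(u_1-u_2)(2u_1u_2+u_1+u_2)-2\theta u_1u_2(2+u_1+u_2)\\
&=4g^2\{(g+\cosh\theta)\sinh\theta-\theta(1+g\cosh\theta)\}=0 .
\end{align*}
By Rolle's theorem, $h'$ has a third zero between $u_2$ and $u_1$. Now
\[
u(1+u)^2h'(u)=(c_0u-c_2)(1+u)^2+u
\]
is a cubic with positive leading coefficient. Its signs on the four intervals determined by these zeros are therefore $-,+,-,+$. Thus $h\ge0$, with equality at $u_1$ and $u_2$. Taking $t=0$ in (\ref{major}) gives $1-2c_1\le4c_0<1/4$, so $c_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Write $V=\Vlog$ and $\varepsilon=\Vlin^{1/2}$, and fix $\theta>\theta_0$. We claim that
\begin{equation}\label{quad}
V\le c_0+2c_1\sqrt{VJ}.
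\end{equation}
If $V\le J$, then $V\le1/4$, so $(1-2c_1)V\le4c_0V\le c_0$, and (\ref{quad}) follows. Suppose that $V>J$. By (\ref{kkt}), (\ref{basic}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\av a\le2\varepsilon\sqrt V+2\lambda\|\bm b\|_1=2\varepsilon\sqrt V+J-\varepsilon^2 .
\end{equation}
For fixed $V$ and $J$, the last expression increases with $\varepsilon$ on $[0,\sqrt V]$. Since $\varepsilon\le\sqrt J<\sqrt V$, we get $\av a\le2\sqrt{VJ}$. Also $\av{at}=\lambda\|\bm\beta\|_1\ge0$ by (\ref{kkt}). Averaging (\ref{major}) gives $V\le c_0+c_1\av a$, which proves (\ref{quad}).

Solving the quadratic inequality (\ref{quad}) for $\sqrt{V/J}$ gives
\begin{equation}\label{Rtheta}
V/J\le R_\theta(J),\qquad\text{where}\quad R_\theta(v)=\Big(c_1+\sqrt{c_1^2+c_0/v}\,\Big)^2 .
\end{equation}
Consider the population of Section~\ref{extremal} for the same $\theta$. It has $t\in\{A,-B\}$, $\av{at}=0$ and $\av a=m=2\sqrt{VJ}$, so equality holds in (\ref{quad}). By (\ref{attain}), $R_\theta(v_\theta)=4q^2$. The same population satisfies (\ref{Rtheta}) for every other parameter $\theta'$. Hence
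\[
4q^2=\min_{\theta'>\theta_0}R_{\theta'}(v_\theta).
\]
The right side depends on $\theta$ only through $v_\theta$, so $R$ is well defined. It is strictly decreasing, because it is an attained minimum of strictly decreasing functions.

Next we identify the domain. In (\ref{qm}), $q$ and $m$ are the arithmetic and harmonic means of $\mu(-A)\ne\mu(B)$ with the same positive weights. So $m<q$ and $0<v_\theta<1/4$. As $\theta\downarrow\theta_0$, $B\to0$, so that $q,m\to1/2$, $v_\theta\to1/4$ and $4q^2\to1$. As $\theta\to\infty$, $g\sim e^\theta/(2\theta)$, so that
\[
B=\log(2\theta)+o(1),\qquad A=2\theta-B,\qquad 1-q\sim\frac{\log(2\theta)}{2\theta},\qquad \log(1/v_\theta)\sim2\theta .
\]
By continuity, $v_\theta$ takes every value in $(0,1/4)$, and these limits give the expansion in (a).

For $J<1/4$, part (b) is (\ref{Rtheta}) with $\theta$ chosen so that $v_\theta=J$. For $J=1/4$, use $R_\theta(1/4)\le R_\theta(v_\theta)$ and let $\theta\downarrow\theta_0$.
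\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:design}]
Both $r$ and $e$ lie in $E$. On $E$, write $D(u)=u^T\Omega u$, where $\Omega:E\to E$ is positive definite with condition number at most $\kappa$. Kantorovich's inequality \citep[Section~7.4]{hor13}, familiar from the study of least squares efficiency \citep{wat55}, states that
\[
(r^T\Omega r)(r^T\Omega^{-1}r)\le\frac{(1+\kappa)^2}{4\kappa}(r^Tr)^2 .
\]
By (\ref{basic}), $r^Tr<\sum_ia_i=2r^Te$. The Cauchy--Schwarz inequality then gives
\[
(r^Tr)^2<4(r^T\Omega^{-1}r)(e^T\Omega e).
\]
Combining the two displays proves the bound.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:pen}]
Again write $V=\Vlog$ and $\varepsilon=\Vlin^{1/2}$.

(a) By (\ref{kkt}), $\av{at}=2\lambda\|\bm\beta\|_2^2$. For any $K>0$, (\ref{basic}) and the inequality $2uv\le Ku^2+v^2/K$ give
\[
\av a=2\av{re}+4\lambda\sum_{j=1}^d\beta_jb_j\le KJ+K^{-1}\av{a^2+at}.
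\]
Since $t=\log\{(1-a)/a\}$,
\[
a^2+at\le a\log(1/a)\le a(1-a)\{1+\log(1/a)\}\le Ka(1-a)+e^{-K}.
\]
The three steps use $\log x\le x-1$ at $x=1-a$, $x=1/a$ and $x=e^{-K}/a$, respectively. Therefore $\av a\le KJ+\av a-V+e^{-K}/K$, that is, $V\le KJ+e^{-K}/K$. Take $K=\log(1/J)$, which exceeds one.

(b) The optimality conditions for the linear lasso give
\[
2\lambda\|\bm b\|_1=2\av{e(y-e)}=\av{(2y-1)e}-2\varepsilon^2\le\varepsilon-2\varepsilon^2 .
\]
Inequality (\ref{l1}) does not require $V>J$, so $V\le\av a\le2\varepsilon\sqrt V+\varepsilon-2\varepsilon^2$. Hence $\sqrt V\le\varepsilon+\sqrt{\varepsilon-\varepsilon^2}$. Squaring gives $V\le\varepsilon+2\varepsilon^{3/2}$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:other}(b)]
We use the random-threshold argument of \citet{kal08}. Let $f_i=y_i-e_i$ be the least squares fit, and let $\tau$ have the symmetric triangular density on $(0,1)$. For $x\ge0$, both $P(\tau\le x)$ and $P(\tau\ge1-x)$ are at most $2x^2$. The rule that predicts $1$ when $f_i>\tau$ therefore errs on unit $i$ with probability at most $2e_i^2$. So some $\tau$, different from every $f_i$, has error rate at most $2V_0$. The mean squared residual of the logistic function $\mu\{K(f_i-\tau)\}$ tends to this error rate as $K\to\infty$.
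\end{proof}

\section{Appendix}\label{appB}

The remaining examples are \emph{mirrored} populations. Type $j$ has a proportion $\omega_j$ and a vector $\bm z_j\in\mathbb R^d$. Half of its units have $y=1$ and auxiliary values $\bm z_j$, and the other half have $y=0$ and auxiliary values $-\bm z_j$. The criteria are unchanged by $\beta_0\mapsto-\beta_0$ and $b_0\mapsto1-b_0$, so the fitted intercepts are $0$ and $1/2$.

From now on $\bm\beta$ and $\bm b$ denote the slopes. After multiplication by $2y-1$, the logistic and linear residuals of type $j$ are $a_j=\mu(-\bm z_j^T\bm\beta)$ and $1/2-\bm z_j^T\bm b$. The scores in (\ref{kkt}) are the coordinates of $\sum_j\omega_ja_j\bm z_j$. We write $G=\sum_j\omega_j\bm z_j\bm z_j^T$. Here $A$ and $B$ are free positive parameters, and $\delta$ always denotes the constant that makes the proportions sum to one. Section~\ref{setup} converts each example into finite populations.

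\begin{proof}[Sharpness in Theorem~\ref{thm:design}]
Fix $B$ and let $A\to\infty$. With $\eta=(1+B/A)/(1+\kappa)$, take
\[
\bm z_1=(A-1,\tfrac12),\quad \bm z_2=(A+1,\tfrac12),\quad \bm z_3=(-B,\tfrac12-\eta),\quad \bm z_4=(-B,\tfrac12-\kappa\eta).
\]
Compute the $a_j$ at $\bm\beta=(1,0)$. Set $\omega_ja_j=\delta B$ for $j=1,2$ and $\omega_ja_j=\delta A$ for $j=3,4$. Both scores vanish, so this $\bm\beta$ is the logistic fit. The proportions $\omega_1$ and $\omega_2$ stay bounded away from zero, while $\omega_3=\omega_4$ is of exact order $Ae^{-A}$.

At $\bm b=(0,1)$ the linear residuals are $0,0,\eta,\kappa\eta$. The first two types contribute to $G$ a matrix with determinant $\omega_1\omega_2$ and trace $O(A^2)$, so $\|G^{-1}\|=O(A^2)$. The least squares slopes differ from $(0,1)$ by $\omega_3\eta\,G^{-1}(\bm z_3+\kappa\bm z_4)$. This changes each residual by $O(A^4e^{-A})$.

Use Poisson sampling with $(1-\pi_i)/\pi_i$ equal to $\kappa$ on type 3 and to $1$ elsewhere. By (\ref{D}),
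\[
ND(e)\sim\omega_3(\kappa+\kappa^2)\eta^2\sim\frac{\omega_3\kappa}{1+\kappa},\qquad ND(r)\ge\omega_3(1+\kappa)\mu(B)^2 .
\]
The lower limit of $D(r)/D(e)$ is at least $\mu(B)^2(1+\kappa)^2/\kappa$. Now let $B\to\infty$.
\end{proof}

\begin{proof}[Sharpness in Theorem~\ref{thm:pen}]
In both parts $A=B^2$ and $B\to\infty$.

(a) Take $\bm z_1=(A,A^2)$, $\bm z_2=(-B,-A^2)$ and $\bm\beta=(1,0)$. Set $\omega_1a_1=\omega_2a_2=\delta$, so that $\delta\sim e^{-A}$. The ridge conditions in (\ref{kkt}) hold with $2\lambda=\delta(A-B)$. The slopes
\[
\bm b=\frac1{A-B}\Big(1,\,-\frac{A+B}{2A^2}\Big)
\]
fit both types exactly, so $J\le2\lambda\|\bm b\|_2^2\sim\delta/A$. Since $x\log(1/x)$ is increasing near zero, $J\log(1/J)\le\{1+o(1)\}\delta$. On the other hand, $\Vlog\ge\omega_2a_2^2=\delta\mu(B)\sim\delta$. Together with the upper bound, this gives the limit.

(b) Take $\bm z_1=(1,A)$, $\bm z_2=(1,-B)$, $\bm z_3=(1,M)$ and $\bm\beta=(0,1)$, with $M>1$. Set
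\[
\omega_1a_1=\delta(B+1),\qquad \omega_2a_2=\delta(A-1),\qquad \omega_3=1/M .
\]
The two scores are $\delta(A+B)+a_3/M$ and $\delta(A+B)+a_3$. The lasso conditions in (\ref{kkt}) therefore hold with $\lambda=\delta(A+B)+a_3$.

In this population $y=(1+x_1)/2$, so $e$ is a linear combination of $x_1$ and $x_2$. Hence $\Vlin=\bm w^TG^{-1}\bm w$, where $w_j=\av{ex_j}$ and $|w_j|\le\lambda$. Let $M\to\infty$ with $B$ fixed. Then $G_{11}=1$, $G_{12}$ stays bounded and $G_{22}\ge M$, so $G^{-1}\to{\rm diag}(1,0)$. Also $a_3\to0$, and $\delta$ tends to a positive limit $\delta_\infty\le e^{-A}$. Thus
\[
\limsup_{M\to\infty}\Vlin^{1/2}\le\delta_\infty(A+B),\qquad \liminf_{M\to\infty}\Vlog\ge\delta_\infty(A-1)\mu(B).
\]
As $B\to\infty$, the first bound tends to zero and the ratio of the two bounds tends to one. Choosing $M$ large enough for each $B$, and using the upper bound, completes the proof.
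\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:other}]
For (a) and the sharpness in (b), take $d=1$, $z_1=A=B^2$ and $z_2=-B$, with a rational $\omega_2\in(0,e^{-A}]$, and let $B\to\infty$. These data are not separated. The linear slope $1/(2A)$ shows that
\[
V_0\le\omega_2(1+1/B)^2/4 .
\]
Consider any logistic intercept $\beta_0$ and slope $\beta_1$, with mean squared residual $V$. The two halves of type $j$ have absolute residuals $\mu(-\beta_1z_j\pm\beta_0)$, and at least one of these is no smaller than $\mu(-\beta_1z_j)$. If $\beta_1\le1/3$, then $V\ge\omega_1\mu(-A/3)^2/2$, so $V/V_0\to\infty$ uniformly. If $\beta_1>1/3$, then $V\ge\omega_2\mu(B/3)^2/2$. Hence $\inf V/V_0\ge2-o(1)$, which is the sharpness in (b).

Every penalized fit has $\beta_0=0$, which doubles the last lower bound. So $\inf_{\lambda,\gamma}\Vlog/V_0\ge4-o(1)$. The matching upper bound is Theorem~\ref{thm:main}(b) at $\lambda=0$. This proves (a).

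For (c), let $\Phi$ be the standard normal distribution function and let $\psi=\Phi'/\Phi$. Take three types with $(t_1,t_2,t_3)=(A,0,-A)$, write $\psi_j=\psi(t_j)$, and set $\omega_j\psi_j=\delta$. With $S=\psi_1+\psi_2+\psi_3$, let
\[
\bm z_j=\Big(t_j,\ \frac12-\frac{3\psi_j}{2S}\Big),
\]
omitting the second coordinate if it is proportional to the first. At intercept $0$ and slopes $(1,0)$, the probit score for the intercept vanishes by symmetry, and the other scores are $\delta\sum_j\bm z_j=\bm0$. The probit log-likelihood is strictly concave, so this is the probit fit. Its mean squared residual is at least $\omega_2/4=\delta/\{4\psi(0)\}$. Using the second coordinate as the linear predictor gives
\[
V_0\le\sum_j\omega_j\Big(\frac{3\psi_j}{2S}\Big)^2=\frac{9\delta}{4S}\le\frac{9\delta}{4A},
\]
because $\psi(-A)>A$ by Mills' inequality. The ratio is at least $A/\{9\psi(0)\}$, which is unbounded.
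\end{proof}

\end{document}
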